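# The Cost of Replacing Recursive Static Causal Laws by Sensing Actions under the 0-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu, Son and Baral extended the 0-approximation to action theories with static causal laws. We ask whether the recursion in these laws can be traded for sensing. We consider compilations that may introduce arbitrary fluents, actions, sensing actions and acyclic static laws. A compiled domain receives the original initial situation together with a fixed set of extra facts, and is evaluated under the 0-approximation. For domino-like domains of length $m$, sensing eliminates all static laws at domain length $O(m\log m)$ and plan height $O(\log m)$. We then construct domains whose solvable instances have one-action plans, and for which every such compilation satisfies length $\times$ height $\ge m^{2-o(1)}$, however wide its plans are. The bound is unconditional. For these domains it is optimal up to a factor $m^{o(1)}$ at every height from $1$ to $m$. It rests on a circuit lower bound: for every fixed $\varepsilon>0$ and large $m$, the closure under their laws is not computed by any monotone formula with $2^{m^{1-\varepsilon}}$ leaves, even if each leaf is a monotone circuit with $m^{2-\varepsilon}$ gates.

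## 1 Introduction

An agent with incomplete information can come to know a fact by inference or by observation. The language $\mathcal A^c_K$ of Tu, Son and Baral (2007) provides static causal laws for the first and sensing actions for the second. Its semantics extends the 0-approximation of Son and Baral (2001), which has only sensing. The extension puts fixpoint computations inside every transition, and positive loops inside the logic programs of the planner ASCP. It is natural to ask whether the same conclusions could be reached without this recursion at little extra cost. The following example suggests that sensing might make this possible.

**Example 1.** A network of dominoes has laws saying that $v$ falls if $u$ falls and the link from $u$ to $v$ is in place. Some links are known to be in place. With static laws, one action shows that pushing the first domino topples the last. Without them, a plan can follow the falling dominoes one at a time, which may take linearly many steps.

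A conditional plan can do better. It names a domino halfway along the chain and senses an unknown fluent. One branch must then account for the first half of the chain, and the other for the second half. Repeating this gives a plan of logarithmic height. □

In this paper we show that the example does not generalize. When laws may have two premises, there are domains of length $m$ for which every compilation without recursive static laws has
$$\text{domain length}\times\text{plan height}\ \ge\ m^{2-o(1)}.$$
The planner may choose a different plan for each initial situation, and plans may have any width. A compilation without sensing attains $O(m^2)$, so on these domains sensing gains at most a factor $m^{o(1)}$. The bound concerns compilations that are evaluated under the 0-approximation and that only add fixed facts to the initial situation.

Our notion of compilation is modeled on that of Nebel (2000). The closest result in planning is due to Thiébaux, Hoffmann and Nebel (2005). Under complexity assumptions, they show that PDDL axioms with variables cannot be removed with polynomial growth of domains and plans. For ground laws like ours, polynomial growth suffices, and the question is the exponent. We know of no published superlinear lower bound on the product above. The use of monotone circuits to bound the power of propagation follows Bessiere et al. (2009).

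Two lines of work in circuit complexity are relevant. Rivest (1977) showed that cycles can save a constant factor in monotone circuits. Cavalar and Oliveira (2025) discuss the quadratic upper bound on this saving, and show that the fusion method measures cyclic rather than acyclic complexity. A lower bound for single circuits would not settle our question, however, because a planner with sensing actions evaluates an exponentially large AND/OR tree of circuits. Lower bounds for large monotone formulas come from lifting pebble games (Raz and McKenzie 1999). The closest is the nearly exponential bound of de Rezende et al. (2020), in which the leaves are variables. We obtain a nearly exponential bound when the leaves are circuits of nearly quadratic size. One circuit of quadratic size already computes the function.

Section 2 recalls the 0-approximation and defines compilations. Section 3 gives two upper bounds. Section 4 presents the hard domains and the lower bound, and Section 5 concludes. Appendices A and B contain the proofs.

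## 2 $\mathcal A^c_K$, the 0-Approximation, and Compilations

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

### 2.1 Syntax and Conditional Plans

A domain description $\mathcal D$ consists of propositions
$$\mathbf{executable}(a,\psi),\qquad \mathbf{causes}(a,l,\phi),\qquad \mathbf{if}(l,\varphi),\qquad \mathbf{determines}(a,\theta),$$
where $a$ is an action, $l$ is a literal, and $\psi,\phi,\varphi,\theta$ are sets of literals. The second and third forms are the dynamic and static laws. The fourth describes a sensing action, which has no dynamic laws. Its set $\theta$ is either $\{f,\neg f\}$ or a set that the static laws make mutually exclusive and exhaustive. A planning instance $(\mathcal D,\mathcal I,\mathcal G)$ adds a set $\mathcal I$ of initial literals and a set $\mathcal G$ of goal literals.

A conditional plan is a tree of actions in which a sensing action has one subplan for each member of $\theta$. Its *height* is the largest number of actions on a branch, and its *width* is its number of leaves.

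The *length* $\|\mathcal D\|$ is the total number of fluents, actions, propositions and occurrences of literals. Draw an edge from each body literal of a static law to its head, and let $\kappa(\mathcal D)$ be the largest number of literals in a strongly connected component. Thus $\kappa(\mathcal D)=1$ if the static laws are acyclic or absent.

### 2.2 The 0-Approximation

Let $Cl(\delta)$ be the least superset of $\delta$ closed under the static laws. An *a-state* is a consistent closed set of literals. An action $a$ is executable in $\delta$ if $\psi\subseteq\delta$ for some $\mathbf{executable}(a,\psi)$.

For a non-sensing action $a$, let $e$ be the closure of the set of heads of the laws $\mathbf{causes}(a,l,\phi)$ with $\phi\subseteq\delta$. Let $pc$ be the least set that contains each $l\notin\delta$ for which

- some $\mathbf{causes}(a,l,\phi)$ has $\neg\phi\cap\delta=\emptyset$, or
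- some $\mathbf{if}(l,\varphi)$ has $\varphi\cap pc\neq\emptyset$ and $\neg\varphi\cap e=\emptyset$.

The *successor* of $\delta$ is $Cl(e\cup(\delta\setminus\neg pc))$. The successors under a sensing action are the sets $Cl(\delta\cup\{g\})$ for $g\in\theta$.

A plan is run from $Cl(\mathcal I)$, and branches that reach inconsistent sets are dropped. It is a *solution* if every action reached is executable and every final a-state includes $\mathcal G$.

Like Tu, Son and Baral, we consider only consistent theories. In these, $Cl(\mathcal I)$ extends to a state, and every action executable in a state has a next state in the sense of McCain and Turner (1995).

### 2.3 Definite Domains and Their Compilations

**Definition 1 (Definite Domain).** The fluents of a *definite domain* are divided into *switches* and *derived fluents*. The latter include $start$ and $goal$. The only action is $push$, which is always executable and causes $start$. Every static law has the form $\mathbf{if}(v,\{s\}\cup Y)$, where $v$ is derived, $s$ is a switch used in no other law, and $Y$ is a nonempty set of derived fluents called *premises*. The domain is *linear* if every law has one premise.

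For a set $X$ of switches, let $f_{\mathcal D}(X)=1$ if $goal\in Cl(X\cup\{start\})$, and let $f_{\mathcal D}(X)=0$ otherwise.

In the instance $(\mathcal D,X,\{goal\})$, the switches in $X$ are known to be on and everything else is unknown. If $f_{\mathcal D}(X)=1$, then $[push]$ is a solution. Otherwise no plan succeeds in the world where only the fluents in $X$ are true. So the 0-approximation solves all these instances that are solvable under the possible world semantics.

**Definition 2 (Compilation).** A *compilation of height $h\ge1$* of a definite domain $\mathcal D$ is a triple $(\mathcal D',\mathcal I',\mathcal G')$, where the fluents of $\mathcal D'$ include the switches, such that for every set $X$ of switches the instance $(\mathcal D',\mathcal I'\cup X,\mathcal G')$

1. has a solution of height at most $h$ if $f_{\mathcal D}(X)=1$, and
2. has no solution if $f_{\mathcal D}(X)=0$.

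The domain $\mathcal D'$ need not resemble $\mathcal D$, and it need not be efficiently constructible.

## 3 Two Compilations

The first compilation is the familiar unrolling of a fixpoint, divided between the domain and the plan.

**Proposition 1.** Let $\mathcal D$ be a definite domain of length $m$, and let $1\le h\le m$. Then $\mathcal D$ has a compilation of height $h$ with acyclic static laws, no sensing actions, and length $O(m^2/h)$. For $h=m$ it has no static laws.

*Proof.* See Appendix A. □

The second makes Example 1 precise. It uses the bisection of Savitch (1970).

**Proposition 2.** Every linear definite domain of length $m$ has a compilation of height $O(\log m)$ and length $O(m\log m)$ without static laws.

*Proof.* See Appendix A. □

Hence reachability problems cannot give the lower bound we seek.

## 4 Domains That Are Hard to Compile

### 4.1 The Construction

Let $q$ be a large power of two, and put
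$$k=\lceil\log^{1/3}q\rceil,\qquad r=2^k\lceil4\ln q\rceil,\qquad K_0=(k+1)2^kk!\,r^k,$$
$$K=kK_0,\qquad M=\lceil q^{4/k}\rceil,\qquad R=K^4.$$
Each of $K$, $M$ and $R$ is $2^{\Theta(\log^{2/3}q)}$. In particular, $K$ grows faster than every power of $\log q$.

We use the Beneš network with $2q$ inputs and $2q$ outputs, both indexed by $[q]\times[2]$ (Beneš 1965; Leighton 1992). It is a layered directed graph with $O(\log q)$ layers of $2q$ vertices and in-degree at most 2. Every permutation is realized in it by vertex-disjoint paths from the inputs to the outputs.

The graph $H$ consists of *terminals* $1,\dots,q$ and three copies of this network, called *stages*. They are joined as follows.

- Terminal $i$ has edges to inputs $(i,1)$ and $(i,2)$ of stage 1.
- Each output of stages 1 and 2 has an edge to the corresponding input of the next stage.
- Outputs $(i,1)$ and $(i,2)$ of stage 3 have edges to terminal $i$.

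We call the vertices of $H$ *blocks*.

**Definition 3 (The Domain $\mathcal D_q$).** The derived fluents are $start$, $goal$, and the triples $(B,j,i)$ with $B$ a block, $j\in[M]$ and $i\in[R]$. Such a triple lies *over* $B$. The static laws, each with its own switch $s$, are:

1. $\mathbf{if}(v,\{s,start\})$ and $\mathbf{if}(goal,\{s,v\})$, for every $v$ over a terminal;
2. $\mathbf{if}(v,\{s\}\cup Y)$, whenever $v$ lies over a block $B$ and $Y$ consists of one or two fluents over distinct predecessors of $B$.

There are at least $q$ and at most $O(q\log q\,(MR)^3)$ laws. So $m=\|\mathcal D_q\|$ satisfies $q\le m\le q\,2^{O(\log^{2/3}q)}$.

### 4.2 The Lower Bound

A *monotone circuit* is an acyclic circuit of binary AND and OR gates whose inputs are variables or constants. We count the inputs among its gates. A *monotone formula over circuits* is a tree of AND and OR nodes with a monotone circuit at each leaf.

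**Proposition 3.** If $(\mathcal D',\mathcal I',\mathcal G')$ is a compilation of $\mathcal D$ of height $h$, then $f_{\mathcal D}$ is computed by a monotone formula with at most $(3\|\mathcal D'\|)^h$ leaves, each a monotone circuit with $O(\kappa(\mathcal D')\|\mathcal D'\|h)$ gates.

*Proof.* See Appendix A. □

Put $T=\lfloor q/K^3\rfloor$ and $S=\lfloor q^2/K^5\rfloor$.

**Theorem 1.** For every sufficiently large power of two $q$, the function $f_{\mathcal D_q}$ is not computed by any monotone formula with at most $2^{T/2}$ leaves, each a monotone circuit with at most $S$ gates.

*Proof.* See Appendix B. □

The idea is to hide, in the known switches, a randomly placed derivation that is hard to pebble. A circuit evaluates its gates in a fixed order, so a small circuit cannot follow a long path through this derivation. Each leaf can therefore be replaced by a short exchange in a communication game. A rank argument shows that the game has no protocol with so few outcomes.

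**Theorem 2.** Let $q$ be a sufficiently large power of two and let $m=\|\mathcal D_q\|$. Every compilation $(\mathcal D',\mathcal I',\mathcal G')$ of $\mathcal D_q$ of height $h$ satisfies
$$\kappa(\mathcal D')\cdot\|\mathcal D'\|\cdot h\ \ge\ \frac{m^2}{2^{O(\log^{2/3}m)}}.$$

*Proof.* Suppose the product is at most $cq^2/K^5$, where $c\le1$ is a sufficiently small constant. Then the circuits of Proposition 3 have at most $S$ gates. The switches are fluents of $\mathcal D'$, so $q\le\|\mathcal D'\|\le q^2$ and $h\le q/K^5$. The formula thus has at most $(3q^2)^{q/K^5}\le2^{T/2}$ leaves, contradicting Theorem 1. Finally, $cq^2/K^5\ge m^2/2^{O(\log^{2/3}m)}$. □

By Proposition 1, the bound is optimal up to a factor $m^{o(1)}$ for every $1\le h\le m$.

**Remark 1.** ASCP grounds every law at every cell of a grid whose dimensions bound the height and width of the plan. For $\mathcal D_q$, a $1\times1$ grid suffices. After any compilation with $\kappa(\mathcal D')=m^{o(1)}$, some instance needs a grid in which even one column has ground size $m^{2-o(1)}$.

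**Remark 2.** The proof uses the fact that the compiled instance is not told which switches are unknown. If it were told, acyclic static laws could simulate any Boolean circuit with linear overhead. The corresponding theorem would then give a superlinear lower bound on general circuits for a polynomial-time function.

## 5 Conclusion and Future Work

We have determined, up to a factor $m^{o(1)}$, the worst-case product of length and height needed to remove recursion from definite domains under the 0-approximation. With one premise per law, sensing makes the product nearly linear. With two premises, it can be nearly quadratic at every width.

The bound is asymptotic and says nothing about running times on small benchmarks. It would be interesting to reduce its loss to a polylogarithmic factor, and to find the exact trade-off for linear domains when the width is limited as well.

## Appendix A – Proofs about Compilations

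### Proof of Proposition 1

Let $J=\lceil m/h\rceil$, and take copies $v^0,\dots,v^{J-1}$ of each derived fluent $v$. For $0<i<J$, include $\mathbf{if}(v^i,\{v^{i-1}\})$ for every $v$, and $\mathbf{if}(v^i,\{s\}\cup Y^{i-1})$ for every law $\mathbf{if}(v,\{s\}\cup Y)$. The only action is $step$, which is always executable. Its laws are $\mathbf{causes}(step,v^0,\{v^{J-1}\})$ and $\mathbf{causes}(step,v^0,\{s\}\cup Y^{J-1})$. Let $\mathcal I'=\{start^0\}$ and $\mathcal G'=\{goal^0\}$.

All literals are positive, so the theory is consistent and no known literal is ever lost. Each $step$ advances the set of known fluents $v^0$ by $J$ rounds of inference. Only copies of members of $Cl(X\cup\{start\})$ become known, and $hJ\ge m$ rounds reach all its derived members. The length is $O(mJ)=O(m^2/h)$. □

### Proof of Proposition 2

Let $L=\lceil\log m\rceil$. We use three registers $lo$, $mid$, $hi$ of $L$ fluents each, which hold names of derived fluents. The other new fluents are $ask$, $done$, $lev_0,\dots,lev_L$ and $c_1,\dots,c_L$.

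Initially $lo=mid=start$ and $hi=goal$. The fluent $lev_0$ is true, the $c_i$ are unknown, and the other new fluents are false. The goal is $done$. The actions are as follows.

- For each derived $v$, $pick_v$ requires $\neg ask$. It sets $mid$ to $v$ and causes $ask$.
- For $i\in[L]$, $look_i$ requires $ask$ and $lev_{i-1}$. It senses $c_i$.
- For $i\in[L]$, $left_i$ requires $ask$, $lev_{i-1}$ and $c_i$. It copies $mid$ to $hi$ and causes $\neg ask$, $\neg lev_{i-1}$ and $lev_i$. The action $right_i$ is the same, except that it requires $\neg c_i$ and copies $mid$ to $lo$.
- For each law $\mathbf{if}(v,\{s,u\})$, $finish_s$ requires $s$, $lo=u$ and $hi=v$. It causes $done$.

No action has conflicting effects, and the length is $O(m\log m)$.

Consider a reachable a-state containing $lev_i$, $\neg ask$ and $\neg done$. We claim that it has a solution iff a chain of between $1$ and $2^{L-i}$ laws with switches in $X$ leads from $lo$ to $hi$, and that height $3(L-i)+1$ then suffices.

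Use downward induction on $i$. A $finish$ action is available at level $i$ exactly when there is a chain of one law. Otherwise a solution requires $i<L$ and must fix $mid$ before sensing $c_{i+1}$, which is still unknown. It must then solve both $(lo,mid)$ and $(mid,hi)$ at level $i+1$. Conversely, a longer chain can be split in the middle, at a cost of three actions per branch. The case $i=0$ gives the proposition. □

### Proof of Proposition 3

Write $\kappa=\kappa(\mathcal D')$ and $s=\|\mathcal D'\|$. Represent a set $\delta$ of literals, consistent or not, by bits $\delta_l$.

The map $Cl$ has a monotone circuit with $O(\kappa s)$ gates. To build it, process the strongly connected components in topological order, and apply the laws with heads in each component for $\kappa$ rounds. The same bound therefore holds for $e$.

Let $n_l$ say that $l\notin pc$. These bits form the greatest solution of
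$$n_l=\delta_l\vee\Bigg(\bigwedge_{\mathbf{causes}(a,l,\phi)}\ \bigvee_{l'\in\phi}\delta_{\neg l'}\ \wedge\bigwedge_{\mathbf{if}(l,\varphi)}\Big(\bigvee_{l'\in\varphi}e_{\neg l'}\vee\bigwedge_{l'\in\varphi}n_{l'}\Big)\Bigg).$$
This system has the same components, and it is solved in the same way starting from all ones. Since $\delta\setminus\neg pc$ has bits $\delta_l\wedge n_{\neg l}$, every successor map has a monotone circuit with $O(\kappa s)$ gates.

Let $\mathrm{Sol}_0(\delta)$ say that $\delta$ is inconsistent or includes $\mathcal G'$. Let $\mathrm{Ex}_a(\delta)$ say that $a$ is executable. Both have monotone circuits with $O(s)$ gates. Define
$$\mathrm{Sol}_i(\delta)=\mathrm{Sol}_0(\delta)\vee\bigvee_a\Big(\mathrm{Ex}_a(\delta)\wedge\bigwedge_{\delta'}\mathrm{Sol}_{i-1}(\delta')\Big),$$
where $\delta'$ ranges over the successors of $\delta$ under $a$.

A consistent successor under a sensing action contains exactly one sensed literal, so the subplans can be chosen independently. By induction, an a-state satisfies $\mathrm{Sol}_i$ iff it has a solution of height at most $i$. Hence $f_{\mathcal D}(X)=\mathrm{Sol}_h(Cl(\mathcal I'\cup X))$.

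Unfold this recursion into a tree. Each leaf applies $\mathrm{Sol}_0$ or some $\mathrm{Ex}_a$ after the initial closure and a fixed sequence of at most $h$ successor maps. It is therefore a circuit with $O(\kappa sh)$ gates. The number $L_i$ of leaves satisfies $L_0=1$ and $L_i\le1+s+sL_{i-1}\le3sL_{i-1}$. □

## Appendix B – Proofs about the Lower Bound

Throughout, $q$ is sufficiently large. We first describe the inputs on which a formula will be tested. Lemma 1 gives a lower bound for a communication game. Lemmas 2 and 3 limit what a small circuit can do. Theorem 1 is then derived from the three lemmas.

### The Test Inputs

**The graph $\Gamma$.** In the pebble game, a pebble may be placed on a node whose predecessors all carry pebbles, and may be removed at any time. Paul, Tarjan and Celoni (1977) construct acyclic graphs with at most $N$ nodes and in-degree at most 2 in which pebbling some *target* node requires $\Omega(N/\log N)$ pebbles.

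Take $N=\lfloor q/3\rfloor$. After each node with $j$ outgoing edges, insert a path of $j$ new nodes, each of which takes over one of those edges. Pad with isolated nodes. The result $\Gamma_0$ has $q$ nodes, and its in- and out-degrees are at most 2.

Let $d=O(\log q)$ be the number of edges on a path of $H$ from one terminal to the next. Let $\Gamma$ be obtained from $\Gamma_0$ by replacing each edge with a path of $d$ edges, called a *route*. It has $n=O(q\log q)$ nodes.

Neither modification makes pebbling easier: regard a pebble on a new node as lying on the old node from which its path starts. So the target of $\Gamma$ cannot be pebbled with $b$ pebbles, for some integer $b=\Theta(q/\log q)$.

**Layouts.** Add dummy edges to $\Gamma_0$ until all in- and out-degrees are 2, and number the two incoming and the two outgoing edges at each node. A bijection $\pi$ from the nodes of $\Gamma_0$ to $[q]$ then turns the edges into a permutation $w^\pi$ of $[q]\times[2]$. A *layout* is a tuple $\omega=(\pi,\sigma_1,\sigma_2,\sigma_3)$, where the $\sigma_c$ are permutations with $\sigma_3\sigma_2\sigma_1=w^\pi$.

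Fix a system of disjoint paths in the Beneš network for every permutation. Using the system for $\sigma_c$ in stage $c$, a layout embeds $\Gamma$ in $H$. Let $B_u$ be the block that hosts node $u$. The stage containing an inner node of a route does not depend on the layout. We shall use the following fact, which holds because any one $\sigma_c$ is determined by the rest of the layout.

(∗) In a uniformly random layout, $\pi$ is uniform and independent of any two of the $\sigma_c$ taken together.

**Accepted inputs.** A *cell* is a pair $(B,j)$ with $B$ a block and $j\in[M]$. A *selection* $\alpha$ is a set containing one cell $\alpha_B$ from each block $B$. Given $\omega$, $\alpha$ and $x\in[R]^n$, represent each node $u$ by the fluent $(\alpha_{B_u},x_u)$. Let $X(\omega,\alpha,x)$ consist of the switches of the laws that derive

- the fluent of each source from $start$,
- the fluent of each other node from those of its predecessors, and
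- $goal$ from the fluent of the target.

Then $f_{\mathcal D_q}(X(\omega,\alpha,x))=1$.

**Rejected inputs.** Let $\chi$ assign a bit to each cell, and let $y$ assign a member of $[R]$ to each block. Give the fluent $(B,j,i)$ the color $\chi(B,j)\oplus[i=y_B]$. Give $start$ color 1 and $goal$ color 0. A law is *violated* if its premises have color 1 and its head has color 0. For fixed $y$, this depends on at most three cells, the *cells of the law*.

Let $N(\chi,y)$ be the set of switches of the laws that are not violated. These laws derive only fluents of color 1 from $start$, so $f_{\mathcal D_q}(N(\chi,y))=0$.

### A Communication Game

A *defect* of an assignment $z\in\{0,1\}^n$ to the nodes of $\Gamma$ is one of the following conditions, when $z$ satisfies it:

- the target has value 1;
- a specified node $u$ has value 0 and all its predecessors have value 1.

Fix $\gamma\in\{0,1\}^n$. For $x,y\in[R]^n$, define $z(x,y)$ by $z_u=\gamma_u\oplus[x_u=y_u]$.

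The next lemma adapts the argument of de Rezende et al. (2020), which builds on Razborov (1990) and Pitassi and Robere (2018). We need a version that tolerates missing columns.

**Lemma 1.** Let $Y\subseteq[R]^n$ omit at most a fraction $2^{1-T/2}$ of $[R]^n$. Suppose that $[R]^n\times Y$ is partitioned into rectangles, and that on each rectangle the assignments $z(x,y)$ have a common defect. Then there are at least $2^{b/2}$ rectangles.

*Proof.* Consider sets of at most $b$ nodes. A move adds or removes a node whose predecessors are all in the set. Let $\mathcal E$ be the family of sets reachable from $\emptyset$ by such moves within this size limit. No member of $\mathcal E$ contains the target. Define the real matrix
$$\Lambda[x,y]=\sum_{E\in\mathcal E}\ \prod_{u\notin E}(z_u-1).$$

The summand for $E$ is a tensor product of $R\times R$ matrices. Its factor at $u\in E$ is the all-ones matrix $J$. Its factor at $u\notin E$ is $I-J$ or $-I$. On the subspace $(\mathbf 1^\perp)^{\otimes n}$, the summand for $\emptyset$ acts as plus or minus the identity, and all others vanish. So $\Lambda$ has rank at least $(R-1)^n$.

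Since $(1-1/R)^n\ge2^{-2n/R}$ and $n/R=o(T)$, the columns in $Y$ have rank at least
$$R^n\big(2^{-2n/R}-2^{1-T/2}\big)\ge R^n2^{-T}.$$

Now consider one rectangle. If the target has value 1 there, every summand vanishes. Otherwise some node $u$ has value 0 and its predecessors have value 1 throughout the rectangle. A summand then vanishes unless $E$ contains all these predecessors. Among the remaining summands, those for $E\not\ni u$ and $E\cup\{u\}$ cancel. Only sets with $|E|=b$ can lack a partner, and each contributes rank at most $R^{n-b}$.

As $n/b=O(\log^2q)$, the rank on the rectangle is at most $\binom nbR^{n-b}\le R^n2^{-b}$. Rank is subadditive, so there are at least $2^{b-T}\ge2^{b/2}$ rectangles. □

### Approximating a Circuit

We use the approximation method of Razborov (1985). The failure probability must survive a union bound over exponentially many circuits, so we restart the approximation after each error.

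**Lemma 2.** Fix $y$ and a monotone circuit $C$ over the switches with at most $S$ gates. Choose $\alpha$ and $\chi$ independently and uniformly. With probability at least $1-2^{-T}$, there exist a set $Z$ of at most $TK$ cells and, for each gate $g$, a function $\tilde g:\{0,1\}^\alpha\to\{0,1\}$ depending on at most $K$ cells, with the following properties. For every $\xi\in\{0,1\}^\alpha$ that agrees with $\chi$ on $\alpha\cap Z$:

1. $\tilde g(\xi)=1$ if $g$ is the constant 1, or if $g$ is the switch of a law whose cells lie in $\alpha$ and which is not violated under $(\xi,y)$;
2. $\tilde g(\xi)\ge\tilde g'(\xi)\circ\tilde g''(\xi)$ if $g=g'\circ g''$ with $\circ\in\{\wedge,\vee\}$;
3. if $C$ rejects $N(\chi,y)$, the function of the output gate is 0 at $\xi$.

*Proof.* A *term* is an assignment of bits to some cells. A *sunflower* is a family of $r$ terms that extend a common *kernel* by *petals* on pairwise disjoint nonempty sets of cells.

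Any family of more than $K_0$ terms of size at most $k$ contains a sunflower. Indeed, more than $2^kk!\,r^k$ of them have the same size $j$. By averaging, more than $k!\,r^k$ of those are restrictions of one total assignment. We then apply to their domains the theorem of Erdős and Rado (1960): among more than $j!(r-1)^j$ sets of size $j$, there are $r$ whose pairwise intersections coincide.

Given a set $Z$ and the restriction $\chi|_Z$, construct a family $\mathcal A_g$ of terms outside $Z$ for each gate, in topological order and with fixed tie-breaking.

- For a switch, take all assignments to the cells of its law outside $Z$ that, together with $\chi|_Z$, do not violate the law. For the constant 1 take the empty term, and for the constant 0 take no term.
- For an OR gate, take the union of the families of its two children.
- For an AND gate, take all consistent unions of one term from each child, and *discard* those of size greater than $k$.
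- While the family has more than $K_0$ terms, replace a sunflower by its kernel.

Each gate has at most $K_0^2$ discarded terms and at most $K_0^2$ replacements. A *fault* is a discarded term whose cells all lie in $\alpha$, or a replaced sunflower none of whose petals is satisfied by $\chi$.

Start with $Z=\emptyset$. If there is a fault, take the first one, add the cells of the term or of the petals to $Z$, and construct all the families again. Each round adds at most $rk\le K$ cells, all of them new.

The *record* of a round consists of its fault and the values of $\chi$ on its $j$ new cells. Give the record weight $2^{-j}M^{-k}$ if the fault is a term, and weight $2^{-j}$ if it is a sunflower. A selection contains any $i$ given cells with probability at most $M^{-i}$, and different rounds concern disjoint sets of cells. So the probability that the process begins with a given sequence of records is at most the product of their weights.

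The earlier records determine the current families. The possible next records have total weight at most
$$SK_0^2\big(M^{-k}+(1-2^{-k})^r\big)\le q^3\cdot2q^{-4}\le\tfrac12.$$
Thus the process meets $T$ faults with probability at most $2^{-T}$.

Suppose it stops earlier. Let $\tilde g(\xi)=1$ iff $\xi$ extends a term of $\mathcal A_g$. This function depends on at most $kK_0=K$ cells. Property 1 holds by construction. Property 2 holds because no discarded term lies within $\alpha$ and replacements only shorten terms.

Every replaced sunflower has a petal satisfied by $\chi$. By induction on the gates, if $\chi$ satisfies a term of $\mathcal A_g$, then $g$ accepts $N(\chi,y)$. Finally, add to $Z$ the cells occurring in the output gate's family, without changing the families. If $\xi$ extends a term of that family, then so does $\chi$. This gives Property 3. □

### The Order of the Gates

Put $\ell=\lfloor q/\log^3q\rfloor$ and $\beta=TK+1=O(q/K^2)$.

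Let $\rho$ be a partial assignment of bits to the nodes of $\Gamma$. Delete the nodes to which it gives value 1. The *level* of a remaining node is the number of nodes on a longest remaining path that ends there. For each node of level greater than 1, choose by a fixed rule a *parent*, namely a predecessor whose level is one less.

Let $Q$ be the least set that contains the nodes with $\rho$-value 0 and is closed under taking parents. We call $\rho$ *deep* if all nodes with $\rho$-value 0 have level at least $\ell$.

Fix a monotone circuit with at most $S$ gates, in topological order, and a set $U_g$ of at most $K$ blocks for each gate $g$. Call a layout *predictable* if there are a deep $\rho$, defined on at most $\beta$ nodes, and sets $F_g\subseteq[\ell]$ such that:

- **(a)** $|F_g|\le1$ for every input, and $F_g\subseteq F_{g'}\cup F_{g''}$ for a gate with children $g',g''$;
- **(b)** $F_g=[\ell]$ for the output gate;
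- **(c)** if $1\le t<\ell$ and exactly one of $t,t+1$ lies in $F_g$, then $B_u\in U_g$ for some $u\in Q$ of level $t$.

The next lemma says that a short fixed schedule fits very few layouts. A related principle underlies the bound of Eppstein (2023) for non-adaptive shortest path relaxation.

**Lemma 3.** A uniformly random layout is predictable with probability at most $2^{-T}$.

*Proof.* We show that the bijection $\pi$ of a predictable layout has a short description. Let $\lambda=4d$.

*Step 1: times and anchors.* A *run* of $F_g$ is a maximal interval $[i,j]\subseteq F_g$. Its *boundaries* are $i-1$ and $j$. The *marks* are the positive multiples of $2\lambda$ that are at most $\ell-\lambda$. The *time* $\tau(t)$ of a mark $t$ is the first gate at which $t$ lies in a run with more than $\lambda$ elements. It exists by (b).

By (a), $t$ lies in a run of a child $g'$ of $\tau(t)$, and this run has at most $\lambda$ elements. Apply (c) to its upper boundary. We obtain a node $v(t)\in Q$ with level in $[t,t+\lambda)$ whose block lies in $U_{g'}$.

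The two boundaries of the long run at $\tau(t)$ differ by more than $4d$. So one of them, the *anchor* $\mu(t)$, differs from the level of $v(t)$ by more than $2d$. Either $\mu(t)\in\{0,\ell\}$, or (c) gives a node $u(t)\in Q$ of level $\mu(t)$ whose block lies in $U_{\tau(t)}$. Every mark in the long run has time at most $\tau(t)$.

*Step 2: owners.* For each mark, some stage contains neither $v(t)$ nor $u(t)$. Choose a stage $c$ that has this property for at least a third of the marks, and keep only those marks.

Each node outside stage $c$ gets an *owner* in $\Gamma_0$. A node of $\Gamma_0$ owns itself. An inner node of a route is owned by the start of the route if it comes before stage $c$, and by the end if it comes after. Each owner owns at most $\lambda$ nodes.

If $u$ has owner $w$, then $\pi(w)$ is determined by the block $B_u$ and the two permutations other than $\sigma_c$: follow the fixed paths from $B_u$, away from stage $c$, to a terminal. Let $L_g$ be the set of terminals obtained in this way from the blocks outside stage $c$ in $U_g$ and in the sets of the children of $g$. Then $|L_g|\le3K$, and $L_g$ depends on the layout only through those two permutations.

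Call an owner *touched* if $\rho$ is defined on it or on an inner node of one of its routes. There are at most $2\beta$ touched owners. The nodes $v(t)$ are distinct, so at most $2\beta\lambda$ of them have touched owners. Discard their marks. For each remaining mark $t$, call the owner of $v(t)$ its *slot*.

If an untouched $w$ owns a node $v\in Q$, then $w\in Q$ and their levels differ by less than $d$. When $v$ lies after $w$, following parents from $v$ leads to $w$. When $v$ lies before $w$, the chain of parents that put $v$ in $Q$ must pass through $w$. This has two consequences.

- The slot of $t$ has level in $(t-d,\,t+\lambda+d)$. These intervals are disjoint, so slots are distinct and each slot determines its mark.
- The slot of $t$ does not own $u(t)$, since the levels of $u(t)$ and $v(t)$ differ by more than $2d$.

*Step 3: thinning.* The image under $\pi$ of the slot of $t$ lies in $L_{\tau(t)}$. So at most $3K$ marks share a time. Keep one mark for each time.

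Draw an arrow from $t$ to $t'$ if the slot of $t'$ owns $u(t)$. This graph has no loops and has out-degree at most one, so it is 3-colorable. Keep a largest color class. At least
$$\frac1{9K}\left(\frac13\Big(\frac{\ell}{2\lambda}-2\Big)-2\beta\lambda\right)\ \ge\ \nu:=\left\lceil\frac{\ell}{100\lambda K}\right\rceil$$
marks remain. Keep exactly $\nu$ of them, and from now on use the words mark and slot only for these. No node $u(t)$ is owned by a slot. Note that $\nu=\Omega(q/(K\log^4q))$.

*Step 4: the description.* Given $c$, $\rho$ and the two permutations other than $\sigma_c$, describe $\pi$ by:

1. the set of slots and the set of times;
2. for each time $\tau(t)$, the member of $L_{\tau(t)}$ that is the image of the slot of $t$;
3. for each time $\tau(t)$, whether $\mu(t)$ is the lower or the upper boundary, and either its value in $\{0,\ell\}$, or the image in $L_{\tau(t)}$ of the owner of $u(t)$ together with the index of $u(t)$ among the nodes of that owner;
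4. the bijection from the non-slots to the terminals not listed in item 2.

This determines $\pi$. The slots determine the marks. Items 3 and 4 determine the anchor belonging to each time, because the owner of $u(t)$ is not a slot.

Now process the times in increasing order. If the anchor is a lower boundary, the mark belonging to the current time is the least unprocessed mark above it. Indeed, any mark in between lies in the same long run and so has an earlier time. If the anchor is an upper boundary, the mark is likewise the greatest unprocessed mark not above it. Item 2 then gives the image of its slot.

Items 2 and 3 allow at most $3K\cdot2(3K\lambda+2)\le30K^2\lambda$ choices for each time. So the fraction of bijections that have a description is at most
$$\binom q\nu\binom S\nu(30K^2\lambda)^\nu\,\frac{(q-\nu)!}{q!}\ \le\ \left(\frac{30e^2K^2\lambda S}{\nu^2}\right)^{\nu}\ \le\ 2^{-\nu}.$$
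The last step holds because the base is $O(\log^9q/K)$.

By (∗) and a union bound over $c$ and $\rho$, a layout is predictable with probability at most $3(2n+1)^\beta2^{-\nu}$. This is at most $2^{-T}$, since $\beta\log n+T=o(\nu)$. □

### Proof of Theorem 1

Suppose that a formula as in the theorem computes $f_{\mathcal D_q}$.

*Fixing the random choices.* Choose $\omega$, $\alpha$, $\chi$ and $y$ independently and uniformly. For each leaf circuit, run the process of Lemma 2, and let $U_g$ be the set of blocks of the cells on which $\tilde g$ depends. These sets do not depend on $\omega$.

Call the choice *good* if, for every leaf, the process succeeds and $\omega$ is not predictable. By Lemmas 2 and 3, the choice is bad with probability at most $2^{T/2}\cdot2\cdot2^{-T}=2^{1-T/2}$.

By averaging, fix $\omega$, $\alpha$, $\chi$ and the entries of $y$ at blocks that host no node, so that the same bound holds over the remaining entries. Write these entries as $y_u=y_{B_u}$, and let $Y\subseteq[R]^n$ be the set of good vectors. Put $\gamma_u=\chi(\alpha_{B_u})$. Then $z_u(x,y)$ is the color of the fluent that represents $u$.

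*A protocol.* Alice holds $x\in[R]^n$ and Bob holds $y\in Y$. They find a defect of $z=z(x,y)$ as follows.

First they play the game of Karchmer and Wigderson (1990) on the inputs $X=X(\omega,\alpha,x)$ and $N=N(\chi,y)$. At an OR node Alice names a child that accepts $X$. At an AND node Bob names a child that rejects $N$. They reach a leaf circuit $C$ that accepts $X$ and rejects $N$.

Bob knows the set $Z$ that Lemma 2 gives for $C$. He announces the set $W$ consisting of the target and all nodes $u$ with $\alpha_{B_u}\in Z$. It has at most $\beta$ members. The players exchange $x_u$ and $y_u$ for $u\in W$, and so learn $\rho=z|_W$. If the target has value 1, they have found a defect. Assume it has value 0.

*Claim: $\rho$ is not deep.* Suppose it is. For $t\in[\ell]$, let $z^t$ give value 0 to the nodes of $Q$ with level at least $t$, and value 1 to all other nodes. Each $z^t$ extends $\rho$, so the target has value 0 in it. A node $u$ can have value 0 and all its predecessors value 1 only when $t$ is the level of $u$, since for smaller $t$ its parent has value 0.

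Define $\xi_t\in\{0,1\}^\alpha$ by
$$\xi_t(\alpha_{B_u})=z^t_u\oplus[x_u=y_u],$$
and let $\xi_t$ agree with $\chi$ on the other cells of $\alpha$. Then $\xi_t$ agrees with $\chi$ on $\alpha\cap Z$. Under $(\xi_t,y)$, the fluent representing $u$ has color $z^t_u$. Hence each law whose switch is in $X$ is violated for at most one $t$.

For a gate $g$ that accepts $X$, let $F_g=\{t:\tilde g(\xi_t)=0\}$. For every other gate, let $F_g=\emptyset$. We check the three conditions of predictability.

- For inputs, (a) follows from Property 1 of Lemma 2. An accepting AND gate has two accepting children, and an accepting OR gate has at least one. So Property 2 gives the rest of (a).
- Property 3 gives (b).
- The assignments $\xi_t$ and $\xi_{t+1}$ differ only at the cells of the nodes of $Q$ with level $t$. This gives (c).

So $\omega$ is predictable, which contradicts $y\in Y$. The claim is proved.

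*Finishing the protocol.* By the claim, some node with $\rho$-value 0 has level less than $\ell$. Starting there, the players exchange their entries at the predecessors of the current node, and move to a predecessor with value 0 for as long as there is one. The visited nodes form a path that avoids the nodes with $\rho$-value 1. The walk therefore stops in fewer than $\ell$ steps, and it stops at a defect.

After reaching the leaf, the players exchange $O((\beta+\ell)\log q)$ bits. The transcripts thus partition $[R]^n\times Y$ into at most
$$2^{T/2+O((\beta+\ell)\log q)}=2^{o(q/\log q)}$$
rectangles, each with a common defect. Since $b=\Theta(q/\log q)$, this contradicts Lemma 1. □
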